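\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Weighted past gradients revisited:\\ a sharp threshold for forgetting a bad initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One reason to put weights on past gradients is to let the small gradients near the optimum, rather than the large ones near a bad starting point, govern the convergence of an adaptive method. We determine when this is possible. Consider stochastic optimization of convex losses on a domain of diameter $D$. Suppose that the stochastic gradients are bounded by $G$ at points that are already $\Delta$-optimal, and are arbitrary everywhere else. We prove that the number of gradient calls needed to reach error $\epsilon$, in the worst case over the dimension, is
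\[
\Theta\big((GD/\Delta)^3+(GD/\epsilon)^2\big).
\]
With $T$ calls there is thus a threshold at $\Delta\asymp GD\,T^{-1/3}$. Above it, the optimal rate $GD/\sqrt T$ of globally Lipschitz problems is attainable. Below it, no method can guarantee any finite error. Under a $p$-th moment bound, the exponent $3$ becomes $(3p-2)/(p-1)$. The upper bound is attained by \textsc{AdaGrad} with data-dependent weights, followed by an averaging stage, and it adapts to an unknown diagonal geometry. Its main ingredient is a bound on truncated regret that involves only the losses near the comparator, for which we also prove a matching lower bound.
\end{abstract}

\section{Introduction}

The main guarantee of \textsc{AdaGrad} \cite{duchi,mcmahan} is the regret bound $O(D\sum_i\|g_{1:T,i}\|_2)$, which is small for sparse gradients. The gradients in this bound are those met along the trajectory. If the run starts where the losses are steep, a few large gradients dominate the bound and suppress all later steps. \textsc{Adam} \cite{kingma} discounts old gradients, but it can fail to converge \cite{reddi}.

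Zhong et al.\ \cite{zhong} viewed these methods as different choices of weights on the squared past gradients, and proposed linear weights in their algorithm \textsc{Wada}. They observed that gradients tend to be large after a bad initialization and small near the optimum, and they sought a guarantee that improves on \textsc{AdaGrad} in this situation. Their goal raises a basic question.

\begin{quote}
\emph{Can the convergence rate of a stochastic gradient method depend only on the gradients near the optimum, with no assumption on the others? If so, how large must the well-behaved region be?}
\end{quote}

The bound of \textsc{Wada} does not have this property, and the usual weight schedules cannot have it (Section~\ref{sec:revisit}). The finite-time stochastic guarantees for unbounded gradients that we know assume a variance bound or a growth law on a region that contains the starting point.

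We answer both parts of the question for convex losses. Our contributions are the following.

\begin{itemize}
\item We show that \textsc{AdaGrad} with suitable data-dependent weights has a truncated regret bound that does not refer to its trajectory. The bound depends only on the losses at small perturbations of the comparator (Theorem~\ref{thm:regret}). It is optimal in a dimension-free sense, up to constants in its two parameters (Theorem~\ref{thm:reglower}).
\item We give an algorithm, \textsc{LocAda}, that reaches error $O(GD/\sqrt T)$ whenever the stochastic gradients are bounded by $G$ on a sublevel set of height of order $GD\,T^{-1/3}$. Under a second moment bound, a height of order $GD\,T^{-1/4}$ suffices (Theorem~\ref{thm:upper}). This guarantee is for the ordinary, untruncated optimization error.
\item We prove that these heights are necessary. If the height is smaller by a constant factor, every randomized first-order method has arbitrarily large error on some instance (Theorem~\ref{thm:lower}). This determines the oracle complexity up to absolute constants (Corollary~\ref{cor:complexity}).
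\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:frame} develops the weighting framework, and Section~\ref{sec:alg} builds \textsc{LocAda} on it. Section~\ref{sec:lower} states the lower bounds and Section~\ref{sec:con} concludes. The proofs are in the appendixes.

\section{Related work}\label{sec:related}

We first discuss exact gradients, then stochastic gradients, and then the sources of our techniques.

With exact gradients, the error of normalized subgradient descent is controlled by the growth of the objective on a ball of radius $O(D/\sqrt T)$ around the optimum \cite{nesterov,grimmer}. Levy \cite{levy} and Orabona \cite{orabona} combined normalization with online learning, and the latter lists the stochastic case among the open directions. These methods normalize in a given norm. Theorem~\ref{thm:exact} gives the local guarantee in the best unknown diagonal norm.

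With stochastic gradients, normalization introduces bias. Clipped SGD has been analyzed under global conditions on the variance or the growth \cite{mai}, and under conditions on a ball that contains the starting point \cite{gorbunov}. Asi and Duchi \cite{asi} obtained stability under weak assumptions by using richer models of each loss than its linearization.

The closest result is due to Kovalev \cite{kovalev}. He assumes that the stochastic gradient at every $x$ has norm at most $G_0+G_1(F(x)-F^*)$, where the $G_0$ part is bounded only in mean square. He proves complexity $\tilde O((DG_1)^4+(DG_0/\epsilon)^2)$ for clipped \textsc{AdamW} with exponential weights, and separates it from SGD and \textsc{AdaGrad}. His oracle need not come from convex losses, so neither model contains the other. When the losses are convex and his bound holds almost surely for all $x$, the Euclidean form of Theorem~\ref{thm:upper} with $\Delta=G_0/G_1$ gives $O((DG_1)^3+(DG_0/\epsilon)^2)$ calls for constant success probability. It uses the bound on one sublevel set only.

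Our weights are a form of clipping in the adaptive metric. They are related to update clipping \cite{shazeer} and to the filtering of outliers in online learning \cite{vanerven}. Keeping the slack in the convexity inequality is the idea behind offset complexities \cite{rakhlin}. The second stage of \textsc{LocAda} is the averaging scheme of \cite{shikhman,cutkosky}. Our lower bounds use hidden directions as in \cite{nemirovski}, and rare samples that reveal one direction at a time as in \cite{arjevani}. The exponent $(3p-2)/(p-1)$ has appeared before for a different problem, smooth nonconvex optimization with heavy-tailed noise \cite{zhang}.

\section{Preliminaries}\label{sec:pre}

This section introduces the notation, the two problems we study, and the \textsc{AdaGrad} update.

\subsection{Notations and assumptions}

For a positive semidefinite matrix $H$, write $\|z\|_H^2=z^\top Hz$. Let $\cA$ be the set of positive definite diagonal matrices of trace one. For $A\in\cA$, the dual norm of $\|\cdot\|_A$ is $\|\cdot\|_{A^{-1}}$. The feasible set $\F\subset\R^d$ is compact and convex, with $\ell_\infty$-diameter at most $D$. Hence $\|x-y\|_A\le D$ for all $x,y\in\F$ and $A\in\cA$.

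Every loss is a finite convex function on $\R^d$. We assume no global bound on its gradients. Squares and roots of vectors are taken coordinate-wise, $a_+=\max\{a,0\}$, and $H^{-1}$ denotes the pseudo-inverse if $H$ is singular. All random objects are assumed measurable.

\subsection{Problem statement}

In the \emph{online problem}, the learner plays $x_t\in\F$ and then receives $g_t\in\partial f_t(x_t)$. Ordinary regret against $u\in\F$ cannot be bounded through the behavior of the losses near $u$, since $f_1(x_1)$ alone can be arbitrarily large. We therefore use the \emph{truncated regret}
\[
R_T^M(u)=\sum_{t=1}^T\min\{f_t(x_t)-f_t(u),\,M\},\qquad M>0 .
\]

In the \emph{stochastic problem}, we minimize a finite function $F(x)=\E f(x;\xi)$ over $\F$, where each $f(\cdot;\xi)$ is convex. An oracle call at $x\in\F$ draws a fresh sample $\xi$ and returns $f(x;\xi)$ and a subgradient $g(x;\xi)$. Let $x^*$ minimize $F$ over $\F$, let $F^*=F(x^*)$, and define the open convex set
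\[
S_\Delta=\{x\in\R^d: F(x)<F^*+\Delta\}.
\]

\begin{assumption}[parameters $\Delta,G>0$ and $2\le p\le\infty$]\label{ass}
There are $A\in\cA$ and a random variable $L(\xi)$ with $\|L\|_{L_p}\le G$ such that
\[
\|g\|_{A^{-1}}\le L(\xi)\qquad\text{for all }x\in S_\Delta\text{ and }g\in\partial f(x;\xi).
\]
\end{assumption}

Nothing is assumed about the gradients outside $S_\Delta$, and the matrix $A$ is unknown. The assumption covers sparse gradients. If $\E\sup g_i^2\le\sigma_i^2$, with $\sigma_i>0$ and the supremum taken over the subgradients on $S_\Delta$, then it holds with $p=2$, $A_{ii}\propto\sigma_i$ and $G=\sum_i\sigma_i$. Throughout, we put
\[
\beta=\frac{p-1}{3p-2},
\]
so that $\beta=1/4$ for $p=2$ and $\beta=1/3$ for $p=\infty$.

\subsection{The \textsc{AdaGrad} update}

Given input vectors $q_1,q_2,\dots$, a point $x_1\in\F$ and $v_0=0$, \textsc{AdaGrad} computes
\begin{equation}\label{eq:ada}
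v_t=v_{t-1}+q_t^2,\qquad H_t=\mathrm{diag}(\sqrt{v_t}),\qquad
x_{t+1}\in\argmin_{x\in\F}\Big\{\ip{q_t}{x}+\frac{\|x-x_t\|_{H_t}^2}{\sqrt2D}\Big\}.
\end{equation}
We denote its regret bound for linear losses, and the increments of that bound, by
\[
\Phi_t=\sqrt2D\tr H_t,\qquad c_t=\Phi_t-\Phi_{t-1}\ge0 .
\]

\section{A framework with data-dependent weights}\label{sec:frame}

We first explain why weights fixed in advance do not suffice. We then state an inequality that holds for arbitrary weights, and apply it to three weighting strategies.

\subsection{Prescribed weights revisited}\label{sec:revisit}

The regret bound of \textsc{Wada} is of order $\sum_i(\sum_t t\,g_{t,i}^2)^{1/4}$ \cite{zhong}. Normalize so that $|g_{t,i}|\le1$, and put $s_t=\sum_{j\le t}g_{j,i}^2\le t$. Then
\[
\|g_{1:T,i}\|_2^4=s_T^2\le2\sum_ts_tg_{t,i}^2\le2\sum_tt\,g_{t,i}^2 .
\]
So this bound never improves on that of \textsc{AdaGrad} by more than a constant factor.

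The difficulty is not only in the analysis. On $\F=[-1,1]$, consider the two functions
\[
f_\pm(x)=|x\mp\tfrac14|+\Lambda\,(|x|-\tfrac12)_+^2 .
\]
Both have minimum $0$ and satisfy Assumption~\ref{ass} with $G=1$ and $\Delta=1/4$, for every $\Lambda>0$. Run \textsc{AdaGrad}, \textsc{Adam} or \textsc{AmsGrad} from $x_1=1$, with prescribed step sizes and prescribed positive weights. The updates do not change if all gradients are divided by $\Lambda$, and they are continuous once the first gradient is nonzero. As $\Lambda\to\infty$, the first $T$ iterates on $f_+$ and on $f_-$ therefore have the same limits. Since $f_++f_-\ge1/2$, any prescribed average of these iterates has error at least $1/4-o(1)$ on one of the two functions, whatever the value of $T$.

\subsection{Details of the framework}

Algorithm~\ref{alg:frame} puts weight $w_t^2$ on the squared gradient of round $t$. It differs from the framework of \cite{zhong} in that the weight may depend on $g_t$ and also scales the step.

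\begin{algorithm}[ht]
\caption{\textsc{AdaGrad} with data-dependent weights}\label{alg:frame}
\begin{algorithmic}
\STATE \textbf{Input:} $x_1\in\F$, diameter $D$, a weighting strategy
\FOR{$t=1$ to $T$}
\STATE Receive $g_t\in\partial f_t(x_t)$ and choose a weight $w_t>0$
\STATE Apply the update \eqref{eq:ada} with $q_t=w_tg_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:frame}
For every run of Algorithm~\ref{alg:frame} there are vectors $\delta_1,\dots,\delta_T$, with $\sum_t\|\delta_t\|_A^2\le2D^2$ for every $A\in\cA$, such that for all $u\in\F$ and $\lambda\ge1$,
\[
\sum_{t=1}^Tw_t\big(f_t(x_t)-f_t(u)\big)+(\lambda-1)\Phi_T
\le\sum_{t=1}^T\min\Big\{w_t\big(f_t(u+\lambda\delta_t)-f_t(u)\big),\ 2\lambda c_t\Big\}.
\]
\end{theorem}

The budget $2D^2$ does not grow with $T$. So, in each norm $\|\cdot\|_A$, all but a few of the points $u+\lambda\delta_t$ are close to $u$. Each remaining round costs at most $2\lambda c_t$, and the weights let us control $c_t$.

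\subsection{Weighting strategies}

The increment $c_t$ is a continuous nondecreasing function of $w_t$ that vanishes at $0$ and takes $O(d)$ time to evaluate. For a cap $M_t>0$, define the \emph{capped weight} as
\begin{equation}\label{eq:cap}
w_t=\text{the largest number in $(0,1]$ for which }c_t\le M_t .
\end{equation}
Then $w_t=1$ or $c_t=M_t$.

\paragraph{Constant cap.} Our first strategy takes $M_t=M$. For losses $f_1,\dots,f_T$ and a comparator $u$, define
\[
\Psi(\rho,M)=\max\Big\{\sum_{t=1}^T\min\{f_t(u+z_t)-f_t(u),M\}\ :\ \sum_{t=1}^Tz_{t,i}^2\le\rho^2\text{ for every }i\Big\}.
\]

\begin{theorem}\label{thm:regret}
Run Algorithm~\ref{alg:frame} with the weights \eqref{eq:cap} and $M_t=M$. For all convex losses and all $u\in\F$:
\begin{enumerate}
\item[(a)] $R_T^M(u)\le2M|J|+3D\sum_{i}\big(\sum_{t\notin J}g_{t,i}^2\big)^{1/2}$ for every set $J$ of rounds;
\item[(b)] $R_T^M(u)\le\Psi(3D,4M)$.
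\end{enumerate}
\end{theorem}

Part (a) is the \textsc{AdaGrad} bound with any set of rounds deleted in hindsight. Part (b) does not involve the trajectory at all. For example, suppose that for some $A\in\cA$,
\[
f_t(u+z)\le f_t(u)+\ip{g_t^*}{z}+\tfrac K2\|z\|_A^2\qquad\text{whenever }\|z\|_A\le r .
\]
At most $9D^2/r^2$ of the perturbations in $\Psi(3D,4M)$ have $\|z_t\|_A>r$. Therefore
\[
R_T^M(u)\le3D\sum_i\|g^*_{1:T,i}\|_2+\tfrac92KD^2+36MD^2/r^2 .
\]
This is the \textsc{AdaGrad} bound for the gradients at the comparator, plus a constant.

\paragraph{Equal increments.} With exact gradients there is no bias to fear, and we can drop the restriction $w_t\le1$.

\begin{theorem}\label{thm:exact}
Run Algorithm~\ref{alg:frame} on $f_t=F$, choosing $w_t$ so that $c_t=1$, and stop if $g_t=0$. For every $T$ and every $A\in\cA$,
\[
\min_{t\le T}F(x_t)\le\max\big\{F(x^*+z):\|z\|_A\le6D/\sqrt T\big\}.
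\]
In particular, the error is at most $6GD/\sqrt T$ if Assumption~\ref{ass} holds with $\Delta>6GD/\sqrt T$.
\end{theorem}

\paragraph{Growing cap.} A good constant cap depends on the scale of the gradients near the optimum. Our third strategy takes $M_t=\mu+\Phi_{t-1}/k$, so that the cap grows by a factor of at most $1+1/k$ in each round. It needs only a lower estimate of that scale, and we analyze it next.

\section{A local adaptive algorithm}\label{sec:alg}

We now present \textsc{LocAda} and its guarantee for the stochastic problem, followed by its Euclidean and matrix variants.

\subsection{Details of \textsc{LocAda}}

The first stage of Algorithm~\ref{alg:loc} uses the growing cap to find a point well inside $S_\Delta$. The second stage restarts \textsc{AdaGrad}. It queries the oracle at a slowly moving average, which remains in $S_\Delta$.

\begin{algorithm}[ht]
\caption{\textsc{LocAda}}\label{alg:loc}
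\begin{algorithmic}
\STATE \textbf{Input:} $x_1\in\F$, diameter $D$, horizon $T$, moment order $p$, a number $\underline G>0$
\STATE Set $k=T^{2\beta}$ and $\mu=\underline GD\,T^{1-3\beta}$
\STATE \textbf{Stage 1:} run Algorithm~\ref{alg:frame} on $f_t=f(\cdot;\xi_t)$ for $T$ rounds, with the weights \eqref{eq:cap} and $M_t=\mu+\Phi_{t-1}/k$
\STATE \textbf{Stage 2:} set $y_0=x_1'=\frac1T\sum_{t=1}^Tx_t$ and reset $v$ to $0$
\FOR{$t=1$ to $T$}
\STATE $y_t=y_{t-1}+(x_t'-y_{t-1})/(k+t)$
\STATE Obtain $x_{t+1}'$ from $x_t'$ by the update \eqref{eq:ada} with $q_t=g(y_t;\xi_{T+t})$
\ENDFOR
\STATE \textbf{Output:} $y_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\eta<1$, $0<\underline G\le G$ and $\ell=1+\ln(G/\underline G)$. Suppose that Assumption~\ref{ass} holds with
\[
\Delta\ge\frac{48\,\ell}{\eta}\,GD\,T^{-\beta}.
\]
Then, from any $x_1\in\F$, \textsc{LocAda} makes $2T$ oracle calls and satisfies, with probability at least $1-\eta$,
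\[
F(y_T)-F^*\le\frac{GD}{\eta}\Big(\frac{8}{\sqrt T}+\frac{24\,\ell}{T^{2/3}}\Big).
\]
\end{theorem}

Neither the initial gap nor any gradient outside $S_\Delta$ appears in this statement, even inside a logarithm. The algorithm stores $O(d)$ numbers and knows neither $A$ nor $\Delta$. An underestimate of $G$ has only a logarithmic cost, and it does not affect the leading term of the error.

\subsection{Variants of \textsc{LocAda}}\label{sec:variants}

The same weights apply to one-sided \textsc{Shampoo} \cite{xie}. Let the variable be an $m\times n$ matrix, and let $D$ bound the diameter of $\F$ in the spectral norm. Put $\|z\|_H^2=\tr(z^\top Hz)$, let $\cA$ consist of all positive definite $m\times m$ matrices of trace one, and use $H_t=(\sum_{s\le t}q_sq_s^\top)^{1/2}$ in \eqref{eq:ada}. The case $m=1$ is scalar \textsc{AdaGrad} with the Euclidean norm.

Theorems~\ref{thm:frame}, \ref{thm:exact} and \ref{thm:upper} hold unchanged for this variant. Their proofs use the geometry only through the inequality $\|x-y\|_A\le D$ and through Lemma~\ref{lem:ada}, which we prove for both versions.

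\section{Lower bounds}\label{sec:lower}

In this section we show that the height in Theorem~\ref{thm:upper} is necessary, and then that the bound of Theorem~\ref{thm:regret}(b) is optimal.

\begin{theorem}\label{thm:lower}
Let $2\le p\le\infty$, $T\ge1$ and $G,D,E>0$. There is a dimension $d$ such that the following holds on $\F=[-D/2,D/2]^d$. For every randomized method that makes $T$ oracle calls and outputs $\hat x\in\F$, some instance satisfies Assumption~\ref{ass} with $A=I/d$ and
\[
\Delta=\frac1{108}\,GD\,T^{-\beta},
\]
and has $F(\hat x)-F^*\ge E$ with probability at least $2/3$.
\end{theorem}

The error $E$ is arbitrary, and the method may know $A$, $G$, $\Delta$ and $p$. For $p=\infty$, the instance has about $(GD/\Delta)^2$ steep walls in hidden directions. They are visible only in a rare loss, of probability about $\Delta/(GD)$, and each rare sample reveals only one of them. The product of the number of walls and the waiting time gives the exponent $3$. The main work is to design the common loss so that it keeps $S_\Delta$ away from the walls without revealing them.

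Combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper} for $\underline G=G$ and $\eta=1/3$, and with the classical $\Omega((GD/\epsilon)^2)$ lower bound for globally $G$-Lipschitz losses \cite{nemirovski}. This gives our main result.

\begin{corollary}\label{cor:complexity}
There is an absolute constant $c>0$ such that the following holds for $0<\Delta,\epsilon\le cGD$. The number of oracle calls needed to reach error $\epsilon$ with probability $2/3$, in the worst case over all dimensions, feasible sets and instances satisfying Assumption~\ref{ass}, is
\[
\Theta\Big(\Big(\frac{GD}{\Delta}\Big)^{\frac{3p-2}{p-1}}+\Big(\frac{GD}{\epsilon}\Big)^2\Big).
\]
\end{corollary}

The first exponent exceeds $2$ only because noise and first-order access occur together. With exact gradients, a height of order $GD/\sqrt T$ suffices by Theorem~\ref{thm:exact}. It also suffices when $p=\infty$, $A$ and $G$ are known, and each sampled loss is revealed in full, since one can then run SGD on the envelopes of Lemma~\ref{lem:env}.

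For the online problem there is a lower bound for each individual sequence of losses.

\begin{theorem}\label{thm:reglower}
Fix convex losses $f_1,\dots,f_T$ on $\R^d$, a point $u$, and $D,M,\eta>0$. For all large $N$ and every deterministic learner on $[-D/2,D/2]^{dN}$, there are convex losses $\tilde f_1,\dots,\tilde f_T$ and a point $\tilde u$ of this cube with the following two properties. They have the same function $\Psi(\cdot,\cdot)$ as $f_1,\dots,f_T$ and $u$. On them the learner has
\[
R_T^M(\tilde u)\ge\Psi(D/4,M)-\eta .
\]
\end{theorem}

\section{Conclusion}\label{sec:con}

Weights on past gradients can make the convergence rate independent of how bad the initialization is, provided that they are chosen from the data. The gradients need to be controlled on a sublevel set of height of order $GD\,T^{-(p-1)/(3p-2)}$, and no stochastic first-order method can manage with less.

Our analysis uses convex sample losses and a bounded domain, and the lower bounds use high dimension. We do not determine the threshold in a fixed dimension, or for methods that may query one sample several times. We have not evaluated \textsc{LocAda} empirically.

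\appendix
\section{Appendixes}

\subsection{Lemmas}

Parts (a) and (b) of the first lemma are the standard analysis of \textsc{AdaGrad} \cite{duchi,mcmahan,xie}.

\begin{lemma}\label{lem:ada}
For any inputs $q_1,\dots,q_T$, the update \eqref{eq:ada} and its matrix variant satisfy the following for all $u\in\F$ and $A\in\cA$.
\begin{enumerate}
\item[(a)] $\sum_t\ip{q_t}{x_t-u}\le\Phi_T$.
\item[(b)] $\Phi_T\le\sqrt2D\,\big(\sum_t\|q_t\|_{A^{-1}}^2\big)^{1/2}$.
\item[(c)] The vectors $\delta_t=\sqrt2D\,H_T^{-1}q_t$ satisfy
\[
\sum_t\|\delta_t\|_A^2\le2D^2,\qquad\sum_t\ip{q_t}{\delta_t}=\Phi_T,\qquad\ip{q_t}{\delta_t}\le2c_t .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $H_{t-1}\preceq H_t$, the input $q_t$ lies in the range of $H_t$, and
\begin{equation}\label{eq:incr}
\|q_t\|_{H_T^{-1}}^2\le\|q_t\|_{H_t^{-1}}^2\le2(\tr H_t-\tr H_{t-1}).
\end{equation}
In the diagonal case, the last step is $(b-a)/\sqrt b\le2(\sqrt b-\sqrt a)$ for $0\le a\le b$. In the matrix case, these facts follow from the operator monotonicity of the square root and the concavity of $V\mapsto\tr V^{1/2}$. For singular matrices, add $\varepsilon I$ to each $H_t^2$ and let $\varepsilon\to0$.

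(a) The optimality condition in \eqref{eq:ada} gives
\[
\ip{q_t}{x_{t+1}-u}\le\frac{\|x_t-u\|_{H_t}^2-\|x_{t+1}-u\|_{H_t}^2-\|x_{t+1}-x_t\|_{H_t}^2}{\sqrt2D}.
\]
Young's inequality gives
\[
\ip{q_t}{x_t-x_{t+1}}\le\frac{\|x_{t+1}-x_t\|_{H_t}^2}{\sqrt2D}+\frac{D}{2\sqrt2}\|q_t\|_{H_t^{-1}}^2 .
\]
Add the two inequalities and sum over $t$. Since $\|x_t-u\|_{H_t-H_{t-1}}^2\le D^2\tr(H_t-H_{t-1})$, the distance terms contribute at most $\frac D{\sqrt2}\tr H_T$. By \eqref{eq:incr}, so do the remaining terms.

(b) By Cauchy--Schwarz, $(\tr H_T)^2\le\tr A\cdot\tr(A^{-1}H_T^2)=\sum_t\|q_t\|_{A^{-1}}^2$.

(c) We have $\sum_t\|\delta_t\|_A^2=2D^2\tr(AH_T^{-1}H_T^2H_T^{-1})\le2D^2$ and $\sum_t\ip{q_t}{\delta_t}=\sqrt2D\tr(H_T^{-1}H_T^2)=\Phi_T$. The last claim is \eqref{eq:incr}.
\end{proof}

The next lemma uses the Pasch--Hausdorff envelope \cite{rw}. It appears only in the analysis, and the algorithm never evaluates it.

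\begin{lemma}\label{lem:env}
Under Assumption~\ref{ass}, define
\[
\hat f(x;\xi)=\inf_{y}\{f(y;\xi)+L(\xi)\|x-y\|_A\},\qquad\hat F(x)=\E\hat f(x;\xi).
\]
\begin{enumerate}
\item[(a)] The function $\hat f(\cdot;\xi)$ is convex and $L(\xi)$-Lipschitz in $\|\cdot\|_A$. It is at most $f(\cdot;\xi)$ everywhere, and it has the same values and subgradients as $f(\cdot;\xi)$ on $S_\Delta$.
\item[(b)] We have $\hat F\ge F^*=\hat F(x^*)$ on $\F$.
\item[(c)] If $\hat F(x)<F^*+\Delta$, then $x\in S_\Delta$. In particular, $x\in S_\Delta$ whenever $\|x-x^*\|_A<\Delta/G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Taking $y=x$ gives $\hat f\le f$. For $x\in S_\Delta$, the subgradient inequality gives $f(y;\xi)\ge f(x;\xi)-L(\xi)\|x-y\|_A$ for all $y$, so $\hat f(x;\xi)=f(x;\xi)$. By the triangle inequality, $\hat f(\cdot;\xi)$ is then finite and $L(\xi)$-Lipschitz. It is convex as a partial infimum of a jointly convex function. The subgradients agree because $S_\Delta$ is open.

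(b) Since $\hat F=F$ near $x^*$, the point $x^*$ is a local minimizer of the convex function $\hat F$ on $\F$. Hence it is a global one.

(c) Let $x\notin S_\Delta$, and let $y$ be the first point of the segment from $x^*$ to $x$ that lies outside $S_\Delta$. By continuity, $\hat F(y)=F(y)=F^*+\Delta$. Convexity then gives $\hat F(x)\ge F^*+\Delta$. The last claim follows because $\hat F$ is Lipschitz with constant $\E L\le G$.
\end{proof}

\begin{lemma}[Chow \cite{chow}]\label{lem:chow}
Let $Y_t$ be a nonnegative submartingale with $Y_0=0$, and let $a_1\ge\dots\ge a_T>0$. For every $s>0$,
\[
\Pr\Big(\max_{1\le t\le T}a_tY_t\ge s\Big)\le\frac1s\sum_{t=1}^Ta_t\,\E(Y_t-Y_{t-1}).
\]
\end{lemma}

We also use Khintchine's inequality in its elementary form: $\E|\sum_j\omega_j\sigma_j|\ge\|\omega\|_2/\sqrt3$ for independent uniform signs $\sigma_j$.

\subsection{Proof of Theorem~\ref{thm:frame}}

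\begin{proof}
Take $\delta_t$ from Lemma~\ref{lem:ada}(c). Put $r_t=f_t(x_t)-f_t(u)$ and $b_t=\ip{q_t}{x_t-u}-w_tr_t$. By convexity, $b_t\ge0$. Parts (a) and (c) of Lemma~\ref{lem:ada} give
\[
\sum_tw_tr_t+(\lambda-1)\Phi_T\le\lambda\Phi_T-\sum_tb_t=\sum_t\big(\lambda\ip{q_t}{\delta_t}-b_t\big).
\]
The $t$-th term on the right is at most $2\lambda c_t$, because $b_t\ge0$. The same term equals
\[
w_t\big(f_t(x_t)+\ip{g_t}{u+\lambda\delta_t-x_t}-f_t(u)\big),
\]
which is at most $w_t(f_t(u+\lambda\delta_t)-f_t(u))$ by convexity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}
Let $r_t=f_t(x_t)-f_t(u)$. If $w_t=1$ or $r_t\le0$, then $r_t\le w_tr_t$. Otherwise $c_t=M$ and $w_tr_t\ge0$. In both cases $\min\{r_t,M\}\le w_tr_t+c_t$. Hence
\begin{equation}\label{eq:trunc}
R_T^M(u)\le\sum_tw_tr_t+\Phi_T .
\end{equation}

(a) By convexity and Lemma~\ref{lem:ada}(a), the right side of \eqref{eq:trunc} is at most $2\Phi_T=2\sum_tc_t$. Each round in $J$ has $c_t\le M$. For $t\notin J$, the increment $\sqrt{v_{t,i}}-\sqrt{v_{t-1,i}}$ can only increase if the rounds in $J$ are removed from both sums. After their removal the increments telescope. Since $w_t\le1$, this gives
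\[
\sum_{t\notin J}c_t\le\sqrt2D\sum_i\Big(\sum_{t\notin J}g_{t,i}^2\Big)^{1/2}.
\]

(b) Apply Theorem~\ref{thm:frame} with $\lambda=2$. Put $z_t=2\delta_t$ if $f_t(u+2\delta_t)\ge f_t(u)$, and $z_t=0$ otherwise. Since $w_t\le1$ and $c_t\le M$, the right side of \eqref{eq:trunc} is at most $\sum_t\min\{f_t(u+z_t)-f_t(u),4M\}$. Letting $A$ concentrate on coordinate $i$ shows that $\sum_tz_{t,i}^2\le8D^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
If some $g_t$ is zero, then $x_t$ is optimal. Otherwise $c_t\to\infty$ as $w_t\to\infty$, so the weights exist. Let $a=\min_tF(x_t)$ and $\tilde F=\max\{F,a\}$. Then $g_t\in\partial\tilde F(x_t)$ and $\tilde F(x_t)\ge a=\tilde F(x^*)$. Apply Theorem~\ref{thm:frame} to $\tilde F$, with $u=x^*$ and $\lambda=2$. It gives
\[
T=\Phi_T\le4\,\big|\{t:F(x^*+2\delta_t)>a\}\big| .
\]
Since $\sum_t\|2\delta_t\|_A^2\le8D^2$, one of these at least $T/4$ rounds has $\|2\delta_t\|_A^2\le32D^2/T$. This proves the first claim. The second follows from Lemma~\ref{lem:env}.
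\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Write $L_t=L(\xi_t)$ and $e_t=\hat F(y_t)-F^*$. By Lemma~\ref{lem:env}(b), $e_t\ge0$.

\emph{Step 1: the weighted regret of Stage 1.} Let $r_t=f_t(x_t)-f_t(x^*)$. Apply Theorem~\ref{thm:frame} with $u=x^*$ and $\lambda=3$. The vectors $z_t=3\delta_t$ satisfy $\sum_t\|z_t\|_A^2\le18D^2$.

If $\|z_t\|_A<\Delta/G$, then $x^*+z_t\in S_\Delta$ by Lemma~\ref{lem:env}(c). Since $w_t\le1$, the $t$-th term of the bound is then at most $L_t\|z_t\|_A$. The hypothesis gives $\Delta\ge48GD/\sqrt k$, so the number of other rounds is at most $18G^2D^2/\Delta^2\le k/6$. Each of them contributes at most $6c_t\le6(\mu+\Phi_T/k)$. By Cauchy--Schwarz,
\[
\sum_tw_tr_t+2\Phi_T\le\sqrt{18}\,D\Big(\sum_tL_t^2\Big)^{1/2}+k\mu+\Phi_T .
\]
The quantity $\Phi_T$ is the only term on the right that depends on the gradients outside $S_\Delta$, and it cancels:
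\begin{equation}\label{eq:step1}
\sum_t(w_tr_t+c_t)\le\sqrt{18}\,D\Big(\sum_tL_t^2\Big)^{1/2}+k\mu .
\end{equation}

\emph{Step 2: the regret for the envelopes.} Let $\hat r_t=\hat f(x_t;\xi_t)-\hat f(x^*;\xi_t)$. By Lemma~\ref{lem:env}(a), $\hat r_t\le r_t$ and $|\hat r_t|\le DL_t$. Put $B=GD\,T^{1-3\beta}$, and let $I$ be the set of rounds with $w_t<1$ and $M_t<B$. We claim that
\begin{equation}\label{eq:step2}
\hat r_t\le w_tr_t+c_t+(DL_t-B)_++B\,\mathbf 1\{t\in I\}.
\end{equation}
If $w_t=1$ or $r_t\le0$, then $\hat r_t\le r_t\le w_tr_t$. Otherwise $w_tr_t\ge0$ and $c_t=M_t$. In that case $\hat r_t\le(DL_t-B)_++B$, and either $B\le c_t$ or $t\in I$. This proves \eqref{eq:step2}.

The caps are nondecreasing and start at $M_1=\mu$. In a round with $w_t<1$ we have $M_{t+1}=(1+1/k)M_t$. Since $B/\mu=G/\underline G$ and $\ln(1+1/k)\ge1/(2k)$, it follows that
\[
|I|\le1+2k\ln(G/\underline G)\le(2\ell-1)k .
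\]
For $p<\infty$, the identity $1-3\beta=1/(3p-2)$ gives
\[
\E(DL_t-B)_+\le(GD)^pB^{1-p}=GD\,T^{-\beta}.
\]
For $p=\infty$, this expectation is zero. Moreover, $k\mu\le kB=GD\,T^{1-\beta}$ and $\E(\sum_tL_t^2)^{1/2}\le G\sqrt T$.

The point $x_t$ is independent of $\xi_t$, so $\E\hat r_t=\E\hat F(x_t)-F^*$. Sum \eqref{eq:step2} over $t$, use \eqref{eq:step1}, and apply Jensen's inequality to $\hat F$. We obtain
\begin{equation}\label{eq:e0}
\E e_0\le GD\Big(\sqrt{18}\,T^{-1/2}+\big(1+1+(2\ell-1)\big)T^{-\beta}\Big)\le8\ell\,GD\,T^{-\beta}.
\end{equation}

\emph{Step 3: an auxiliary run of Stage 2.} Consider a run of Stage 2 with the same samples and a modified oracle. At $y\in S_\Delta$ this oracle returns $g(y;\xi)$. Elsewhere it returns the subgradient of $\hat f(\cdot;\xi)$ at $y$ of least Euclidean norm. If all queries of the auxiliary run lie in $S_\Delta$, it coincides with the actual run. From now on, $y_t$, $x_t'$, $q_t$ and $e_t$ refer to the auxiliary run.

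By Lemma~\ref{lem:env}(a), $\|q_t\|_{A^{-1}}\le L_{T+t}$. The conditional mean $\bar q_t$ of $q_t$ given the past is a subgradient of $\hat F$ at $y_t$. Since $(k+t-1)(y_t-y_{t-1})+y_t=x_t'$, convexity gives
\begin{align*}
(k+t)e_t-(k+t-1)e_{t-1}
&=(k+t-1)\big(\hat F(y_t)-\hat F(y_{t-1})\big)+\hat F(y_t)-\hat F(x^*)\\
&\le\ip{\bar q_t}{x_t'-x^*}.
\end{align*}
Define
\[
N_t=\sum_{s\le t}\ip{\bar q_s-q_s}{x_s'-x^*},\qquad Y_t=2D^2\sum_{s\le t}L_{T+s}^2+N_t^2 .
\]
The increments of the martingale $N_t$ have second moment at most $G^2D^2$. So $Y_t$ is a nonnegative submartingale with $\E(Y_t-Y_{t-1})\le3G^2D^2$. Summing the previous inequality and using parts (a) and (b) of Lemma~\ref{lem:ada}, we get
\begin{equation}\label{eq:et}
(k+t)e_t\le ke_0+\sqrt2D\Big(\sum_{s\le t}L_{T+s}^2\Big)^{1/2}+N_t\le ke_0+\sqrt{2Y_t}.
\end{equation}

\emph{Step 4: the queries stay in $S_\Delta$.} By \eqref{eq:e0} and Markov's inequality, $\Pr(e_0>\Delta/2)\le\eta/3$. Apply Lemma~\ref{lem:chow} with $a_t=(k+t)^{-2}$, whose sum is at most $1/k$. It gives
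\[
\Pr\Big(\max_t\frac{Y_t}{(k+t)^2}\ge\frac{\Delta^2}8\Big)\le\frac{24G^2D^2}{k\Delta^2}\le\frac\eta3 .
\]
Outside these two events, \eqref{eq:et} gives $e_t<\Delta$ for every $t$. Then every $y_t$ lies in $S_\Delta$ by Lemma~\ref{lem:env}(c). So the two runs coincide, and $F(y_T)-F^*=e_T$.

Finally, \eqref{eq:e0}, \eqref{eq:et} and $\beta\le1/3$ give
\[
\E e_T\le\frac{8\ell\,GD\,T^{\beta}+GD\sqrt{6T}}{T}\le GD\Big(\frac{\sqrt6}{\sqrt T}+\frac{8\ell}{T^{2/3}}\Big).
\]
By Markov's inequality, $e_T$ exceeds $3/\eta$ times this bound with probability at most $\eta/3$. A union bound over the three events and $3\sqrt6<8$ complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
By rescaling, we may take $D=2$ and $G=1$. Then $\F=[-1,1]^d$ and $\Delta=T^{-\beta}/54$.

\emph{Step 1: the instance.} Put
\[
n=\lceil2T^{2\beta}\rceil\le3T^{2\beta},\qquad\pi=\tfrac12T^{2\beta-1}\le\tfrac12,\qquad\Lambda=\frac{\max\{64\Delta,16E\}}{\pi}.
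\]
Draw $\sigma_0,\dots,\sigma_n$ independently and uniformly from $\{\pm1\}^d$. For $1\le j\le n$, define
\[
s_0(x)=\frac{3\ip{\sigma_0}{x}}d,\qquad s_j(x)=\frac{3\sqrt n\,\ip{\sigma_j}{x}}d,\qquad\theta_j=\frac14-\frac j{8n}.
\]
In the norm $\|\cdot\|_A$ with $A=I/d$, the function $s_0$ is $3$-Lipschitz and each other $s_j$ is $3\sqrt n$-Lipschitz. Let $\xi=1$ with probability $\pi$, and $\xi=0$ otherwise. With the inner maxima taken over $1\le j\le n$, the two convex losses are
\begin{align*}
f(x;0)&=4\Delta\max\Big\{0,\ \max_j\big(s_0(x)-s_j(x)-\tfrac14\big),\ \max_j\big(-2s_j(x)-\tfrac18\big)\Big\},\\
f(x;1)&=\max\Big\{0,\ \frac{2\Delta}\pi\big(1-s_0(x)\big),\ \Lambda\max_j\big(\theta_j-s_j(x)\big)\Big\}.
\end{align*}
The oracle returns the subgradient of least Euclidean norm. Its answer therefore depends only on the loss in a neighborhood of the query.

\emph{Step 2: the minimum is zero.} Let $u=0.4\,\sigma_0+0.6\,\mathrm{sign}(\sigma_1+\dots+\sigma_n)$, which lies in $\F$. Let $X$ be a sum of $n$ independent uniform signs. As $d\to\infty$, the law of large numbers gives, in probability,
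\[
s_0(u)\to1.2,\qquad s_j(u)\to\frac{1.8\,\E|X|}{\sqrt n}\ge\frac{1.8}{\sqrt3}>1\quad(1\le j\le n).
\]
Call the signs \emph{valid} if $1\le s_0(u)\le5/4$ and $s_j(u)\ge1$ for all $j\ge1$. They are valid with probability tending to one. For valid signs both losses vanish at $u$, so $F^*=0$.

\emph{Step 3: valid signs satisfy Assumption~\ref{ass}.} Suppose that $x\in\R^d$ has $s_j(x)\le1/4$ for some $j\ge1$. Then
\[
F(x)\ge\pi\cdot\frac{2\Delta}\pi\big(1-s_0(x)\big)_++\frac12\cdot4\Delta\big(s_0(x)-\tfrac12\big)_+\ge\Delta .
\]
So on $S_\Delta$ we have $s_j>1/4>\theta_j$ for all $j\ge1$. The steep pieces $\Lambda(\theta_j-s_j)$ are negative there, and hence inactive. We may therefore take $L(0)=24\Delta\sqrt n$ and $L(1)=6\Delta/\pi$. Since $(1-2\beta)(1-1/p)=\beta$,
\[
\|L\|_{L_p}\le24\Delta\sqrt n+6\Delta\,\pi^{1/p-1}\le(24\sqrt3+12)\,\Delta T^\beta\le1 .
\]

\emph{Step 4: what an answer reveals.} Let $\tau=1/(32n)$ and $0\le m<n$. Call $x$ \emph{$m$-blind} if $|s_0(x)|<\tau$ and $|s_j(x)|<\tau$ for all $j>m$. The $m$-blind points form an open set. We claim that on this set
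\begin{equation}\label{eq:blind}
f(x;0)=4\Delta\max_{1\le j\le m}\big(-2s_j(x)-\tfrac18\big)_+,\qquad
f(x;1)=\Lambda\max_{1\le j\le m+1}\big(\theta_j-s_j(x)\big)\ge\frac\Lambda{16},
\end{equation}
where an empty maximum is $0$.

Consider $f(x;0)$ first. All its pieces with $j>m$ are negative. If $j\le m$ and $s_0-s_j-\frac14\ge0$, then $s_j<0$, and so
\[
\big(-2s_j-\tfrac18\big)-\big(s_0-s_j-\tfrac14\big)=-s_j+\tfrac18-s_0>0 .
\]
Thus the pieces that contain $s_0$ never determine the maximum.

For $f(x;1)$, we have $\theta_{m+1}-s_{m+1}>\frac18-\tau>\frac1{16}$. This piece exceeds every piece with $j>m+1$, because consecutive thresholds $\theta_j$ differ by $4\tau$. It also exceeds the piece that contains $s_0$, because $\Lambda/16\ge4\Delta/\pi$. This proves \eqref{eq:blind}.

\emph{Step 5: the method fails.} The expected number of samples equal to $1$ among $\xi_1,\dots,\xi_T$ is $\pi T\le n/4$. So, with probability at least $3/4$, there are fewer than $n$ of them. Condition on such a sequence of samples and on the internal randomness of the method.

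Consider an auxiliary run in which a query made after $m$ samples equal to $1$ is always answered using the formulas \eqref{eq:blind}. In this run, a query or output produced after $m$ such samples is a function of $\sigma_1,\dots,\sigma_m$ only. It lies in $\F$. So for $j=0$ and for $j>m$, the value of $s_j$ at this point has mean zero and variance at most $9n/d$. By Chebyshev's inequality, all $T$ queries and the output are $m$-blind for their respective values of $m$, except with probability at most
\[
\frac{9n(n+1)(T+1)}{d\,\tau^2}.
\]
On this event the auxiliary run coincides with the actual run, by Step 4 and induction on the queries. Then \eqref{eq:blind} gives $F(\hat x)\ge\pi\Lambda/16\ge E$.

Choose $d$ large, independently of the method. Then, with probability at least $2/3$, the signs are valid and $F(\hat x)-F^*\ge E$. By averaging, some fixed valid choice of signs makes the method fail with probability at least $2/3$.
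\end{proof}

\subsection{Proof of Theorem~\ref{thm:reglower}}

\begin{proof}
By rescaling, we may take $D=2$. Let $z_1,\dots,z_T$ attain $\Psi(1/2,M)$. Write a point of $\R^{dN}$ as $x=(x^1,\dots,x^N)$ with $x^j\in\R^d$. Draw independent uniform signs $\sigma_{t,j}$, and define
\[
P_tx=\frac1N\sum_{j=1}^N\sigma_{t,j}x^j,\qquad\tilde f_t(x)=f_t(u+z_t+P_tx).
\]
The learner's point $x_t$ depends only on the signs of earlier rounds, so $\E\|P_tx_t\|_2^2\le d/N$. Hence $\tilde f_t(x_t)\to f_t(u+z_t)$ in probability as $N\to\infty$, uniformly over learners.

Next consider the convex set
\[
Z=\Big\{\Big(\frac1N\sum_j\sigma_{t,j}a_j\Big)_{t\le T}:a\in[-1,1]^N\Big\}\subset\R^T .
\]
Its support function is $\omega\mapsto\frac1N\sum_j|\sum_t\omega_t\sigma_{t,j}|$, which is $\sqrt T$-Lipschitz. By the law of large numbers, it converges uniformly on the unit sphere to a limit that is at least $1/\sqrt3$. So, with probability tending to one, $Z$ contains the Euclidean ball of radius $1/2$. Apply this to the vector $(-z_{t,i})_{t\le T}$ for each coordinate $i$. We obtain $\tilde u\in[-1,1]^{dN}$ with $P_t\tilde u=-z_t$ for all $t$.

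For such signs, $\tilde f_t(\tilde u+\zeta)=f_t(u+P_t\zeta)$ for all $\zeta$, and in particular $\tilde f_t(\tilde u)=f_t(u)$. Thus, for large $N$, some choice of signs gives $R_T^M(\tilde u)\ge\Psi(1/2,M)-\eta$.

It remains to compare the two functions $\Psi$. By convexity of the square,
\[
\sum_t(P_t\zeta_t)_i^2\le\frac1N\sum_j\sum_t(\zeta^j_{t,i})^2 .
\]
So the maps $P_t$ send perturbations that are admissible for a radius $\rho$ to perturbations that are admissible for $\rho$. Conversely, any admissible $z_1',\dots,z_T'$ is the image of the admissible sequence $\zeta_t^j=\sigma_{t,j}z_t'$. The two functions $\Psi$ are therefore equal.
\end{proof}

\end{document}
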